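# Approximating the Cost of the Most Probable String for Automata and Length-Bounded Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoding with an ambiguous probabilistic model means finding its most probable string. The problem is $\mathcal{NP}$-hard, and exact search takes time polynomial in $1/p_{\text{opt}}$, where the optimal probability $p_{\text{opt}}$ is usually tiny. We show that, for every fixed $\varepsilon>0$, a string of probability at least $p_{\text{opt}}^{1+\varepsilon}$ can be found in deterministic polynomial time, however small $p_{\text{opt}}$ is. This holds for probabilistic context-free grammars in Chomsky normal form with a length bound given in unary, and more generally for smooth and decomposable probabilistic circuits. For probabilistic finite automata it holds with no length bound, the string being returned in compressed form. Under the Exponential Time Hypothesis the exponent $O(1/\varepsilon)$ of the running time is optimal. For grammars with no length bound, no constant power of $p_{\text{opt}}$ can be guaranteed in polynomial time unless $\mathcal P=\mathcal{NP}$.

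## 1 Introduction

Probabilistic automata and grammars describe the candidate outputs of speech recognisers, parsers and translation systems. They are generally ambiguous, so the probability of a string is a sum over many parses. A decoder should return the string for which this sum is largest, called the *consensus string*. Most decoders run the Viterbi algorithm instead, and return the string that has the best single parse.

The two strings can be far apart. Consider an automaton which emits $b^N$ along one path of probability $2^{-N/2}$, and otherwise emits $a^N$ along $2^N$ equally likely paths. The Viterbi algorithm returns $b^N$, although $a^N$ is almost certain. Summing over polynomially many best paths, as in *crunching* [May and Knight, 2006], gives the same answer. Variational decoding [Li et al., 2009] is another heuristic, which optimises a simpler distribution in place of the given one.

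Finding the consensus string is $\mathcal{NP}$-hard [Casacuberta and de la Higuera, 2000, Sima'an, 2002, Lyngsø and Pedersen, 2002]. De la Higuera and Oncina [2013b] gave pseudo-polynomial algorithms for automata and grammars when the length is bounded. They then removed the length bound for automata, obtaining an exact algorithm polynomial in $1/p_{\text{opt}}$ [de la Higuera and Oncina, 2013a]. That paper ends with two difficulties. One is the extension to grammars. The other is that the search copes with probabilities near $10^{-6}$, whereas language models produce probabilities near $10^{-30}$.

Approximating the probability within a useful ratio is hard too [Lyngsø and Pedersen, 2002]. For sum-product networks of size $n$, this is so even for the ratio $2^{n^c}$ with any $c<1$ [Conaty et al., 2017, Mei et al., 2018]. But long outputs are normally compared through their *cost* $-\log Pr(x)$, and these results leave open how well the cost can be approximated.

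For automata, a classical tool gives part of the answer. The sum $\sum_x Pr(x)^{k+1}$ can be computed on a product automaton [Cortes et al., 2007]. It lies between $p_{\text{opt}}^{k+1}$ and $p_{\text{opt}}^{k}$, so it determines the optimal cost within a factor $1+1/k$. When lengths are bounded, a string can also be extracted. Grammars have no such product construction. Their sum of squared probabilities cannot be computed exactly [de la Higuera et al., 2014], and multiplying general probabilistic circuits is intractable [Vergari et al., 2021].

This paper has three results.

- The first (Section 3) concerns packed forests, which include grammars restricted to a bounded length. After polynomially many rules have been added, *every* string has a single parse whose cost is within a factor $1+\varepsilon$ of the true cost of the string.
- The second (Section 4) is a polynomial-time approximation scheme for the cost of the consensus string. It applies to forests, to grammars whose length or expected length is polynomially bounded, and to automata with no bound at all.
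- The third (Section 5) shows, under standard complexity assumptions, that the order of the exponent cannot be lowered and that grammars do need a restriction on length.

Our construction uses the prefix search of de la Higuera and Oncina, but only on fragments of parses, and only down to an inverse polynomial probability. Its analysis combines two older ideas: cutting a message whenever its probability falls below a threshold [Tunstall, 1967], and cutting a tree into pieces with one hole [Valiant et al., 1983].

## 2 Definitions and notations

### 2.1 Strings and costs

We write $[N]=\{1,\dots,N\}$. The alphabet is $\Sigma$ and the empty string is $\lambda$. An *assignment* on a set of positions $X\subseteq[N]$ is a map from $X$ to $\Sigma$, so a string of $\Sigma^N$ is an assignment on $[N]$. The *cost* of a string of probability $p$ is $\log(1/p)$.

All weights are non-negative rationals written in binary. The length of the encoding of a model $\mathcal M$ is $|\mathcal M|$.

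### 2.2 Automata, grammars and forests

A *probabilistic finite automaton* (PFA) has $n$ states, an initial distribution, a non-negative matrix $T_a$ for each letter $a$, and final probabilities $F(q)$. These satisfy $F(q)+\sum_{a,q'}T_a(q,q')=1$ for each state $q$. There are no $\lambda$-transitions, and we assume that some string has positive probability. For $u=a_1\cdots a_m$ we put $T_u=T_{a_1}\cdots T_{a_m}$.

A *probabilistic context-free grammar* (PCFG) is taken in Chomsky normal form. Its rules are $A\to BC$ and $A\to a$, and the weights of the rules of each nonterminal sum to 1.

Our main argument takes place in a more general model.

**Definition 1.** *A* forest *$\mathcal F$ over $\Sigma^N$ consists of:*

- *a finite set of* nodes, *each node $A$ having a non-empty* scope *$sc(A)\subseteq[N]$;*
- *a* root *$S$, with $sc(S)=[N]$;*
- *a finite set of weighted* rules *$A\to(u;B_1,\dots,B_j)$, where $0\le j\le 2$, $u$ is a poss/empty assignment, and the domain of $u$ and the scopes of the children $B_i$ partition $sc(A)$.*

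*No node is its own descendant. The forest is* probabilistic *if the weights of the rules of each node sum to 1.*

A *parse* of $A$ is the tree obtained by choosing a rule of $A$ and, recursively, a parse of each child. In a *partial parse*, some nodes, called *holes*, may be left unexpanded. The weight of a partial parse is the product of the weights of its rules. It *spells* the union of their assignments.

Two nodes of a partial parse either lie on one branch or have disjoint scopes. Hence no node occurs twice in a partial parse.

For $x\in\Sigma^N$, we write $Pr_{\mathcal F}(x)$ for the sum, and $Vit_{\mathcal F}(x)$ for the maximum, of the weights of the parses of $S$ spelling $x$. Both are 0 if there is no such parse. We denote by $s$ the number of rules and assume $s\ge2$. A probabilistic forest has at most $s$ nodes.

A forest of positive total weight can be normalised. Let $Z(A)$ be the total weight of the parses of $A$. Delete the nodes with $Z(A)=0$ and the rules that use them, and multiply the weight of each remaining rule by $\prod_iZ(B_i)/Z(A)$. The result is probabilistic, and the weight of every string has been divided by $Z(S)$.

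Smooth and decomposable probabilistic circuits over discrete variables, also called sum-product networks [Poon and Domingos, 2011], are forests once their product gates are made binary.

A PCFG $G$ with a length bound $N$ also gives a forest. Its nodes are the usual chart items $(A,i,j)$, with scope $\{i+1,\dots,j\}$. A new root chooses the length $j\le N$ and fills the remaining positions with a padding letter. This forest has $O(|G|N^3)$ rules. After normalisation it gives the padded string $x$ the probability $Pr_G(x)/Pr_G(\Sigma^{\le N})$.

### 2.3 The problem

**Name:** Approximate consensus string (ACS)
**Instance:** A probabilistic model $\mathcal M$ and an integer $k\ge1$
**Question:** Find $x$ such that $Pr_{\mathcal M}(x)\ge p_{\text{opt}}^{1+1/k}$, where $p_{\text{opt}}=\max_yPr_{\mathcal M}(y)$.

Equivalently, the cost of $x$ must be at most $1+1/k$ times the optimal cost.

### 2.4 Listing the probable fragments

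Let $\mathcal F$ be a probabilistic forest. We write $I(A;u)$ for the total weight of the parses of $A$ that spell $u$. We write $I(A,B;u)$ for the total weight of the partial parses of $A$ that spell $u$ and have $B$ as their only hole.

**Property 1.** *For any node $A$ and set of nodes $H$, the partial parses of $A$ whose set of holes is $H$ have total weight at most 1.*

Indeed, the weight of a partial parse is the probability that a random parse of $A$ extends it. A parse extends at most one partial parse with holes $H$.

**Property 2.** *Given $A$, $B$ and a rational $\theta\in(0,1]$, at most $1/\theta$ assignments $u$ satisfy $I(A,B;u)\ge\theta$. They can be listed, with their exact weights, in time polynomial in the input size and $1/\theta$. The same holds for $I(A;u)$.*

The first claim follows from Property 1. For the second, order the positions of $sc(A)\setminus sc(B)$. Define the *mass* of a prefix $v$ as the sum of $I(A,B;u)$ over the assignments $u$ extending $v$.

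To compute this mass, discard the rules that disagree with $v$ and make one bottom-up pass. The pass records, for each node, the total weight of its parses and that of its partial parses with sole hole $B$. No parse uses a rule twice, so all denominators divide the product of the denominators of the rules.

The mass cannot increase when a prefix is extended, and at most $1/\theta$ prefixes of each length have mass at least $\theta$. It therefore suffices to extend these prefixes letter by letter, as de la Higuera and Oncina [2013a,b] do.

## 3 One parse is almost enough

Can a sum over exponentially many parses be replaced by a single term? We show that it nearly can, provided that the probable fragments have been summed in advance.

**Definition 2.** *Let $\mathcal F$ be a probabilistic forest, let $k\ge1$ be an integer, and put $\theta=s^{-2k-2}$. The forest $\mathcal F_k$ has the rules of $\mathcal F$ together with the following* shortcuts:

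- *$A\to(u)$, of weight $I(A;u)$, whenever $I(A;u)\ge\theta$;*
- *$A\to(u;B)$, of weight $I(A,B;u)$, whenever $A\ne B$ and $I(A,B;u)\ge\theta$.*

The forest $\mathcal F_k$ need not be probabilistic. By Property 2 it has at most $s+s^{2k+4}$ rules and can be built in time $|\mathcal F|^{O(k)}$.

**Theorem 1.** *For every probabilistic forest $\mathcal F$, every integer $k\ge1$ and every $x\in\Sigma^N$,*
$$Pr_{\mathcal F}(x)^{1+1/k}\;\le\;Vit_{\mathcal F_k}(x)\;\le\;Pr_{\mathcal F}(x).$$

To obtain the lower bound, we repeatedly force all the parses of $x$ through a common node. Each such step loses a factor of at most $s$. At least half of the steps detach a piece of weight below $\theta$, so the number of steps is small compared with the cost of $x$.

*Proof.* Fix $x$ and put $p=Pr_{\mathcal F}(x)$. Throughout the proof we consider only rules and partial parses that agree with $x$. We use two quantities:

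- $W(A,H)$ is the total weight, in $\mathcal F$, of the partial parses of $A$ whose set of holes is $H$;
- $V(A)$ is the largest weight, in $\mathcal F_k$, of a parse of $A$.

Thus $W(S,\emptyset)=p$ and $V(S)=Vit_{\mathcal F_k}(x)$. By Property 1, $W(A,H)\le1$.

*Upper bound.* An original rule $A\to(u;B_1,\dots,B_j)$ of weight $w$ satisfies $w\prod_iW(B_i,\emptyset)\le W(A,\emptyset)$. A shortcut with no child has weight $W(A,\emptyset)$. A shortcut with child $B$ has weight $W(A,\{B\})$, and
$$W(A,\{B\})\,W(B,\emptyset)\le W(A,\emptyset),$$
because the left-hand side is the total weight of the parses of $A$ that contain $B$. Bottom-up induction now gives $V(A)\le W(A,\emptyset)$ for every $A$.

*Lower bound.* We may assume $p>0$. A *cut* is a set $H$ of nodes with pairwise disjoint scopes. For a node $A$, put
$$H_A=\{B\in H: sc(B)\subseteq sc(A)\}.$$
Call $A$ *easy* for $H$ if $|H_A|\le1$ and $W(A,H_A)\ge\theta$. Every $B\in H$ is easy, since $H_B=\{B\}$ and $W(B,\{B\})=1$.

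An easy node $C$ satisfies
$$V(C)\ge W(C,H_C)\prod_{B\in H_C}V(B).\tag{1}$$
If $C\in H$ this is an equality. Otherwise $\mathcal F_k$ contains a shortcut of weight $W(C,H_C)$ from $C$ to the nodes of $H_C$.

The next lemma, whose proof is postponed, describes one step.

**Lemma 1.** *Let $H$ be a cut such that $W(S,H)>0$ and $S$ is not easy. Then there are a node $A$ and a number $c>0$ such that $H'=(H\setminus H_A)\cup\{A\}$ is a cut and:*

1. *$A$ is not easy for $H$, $|H_A|\le2$, and $c\le W(A,H_A)$;*
2. *$W(S,H)\le s\,c\,W(S,H')$;*
3. *$V(A)\ge c\prod_{B\in H_A}V(B)$.*

Start with $H=\emptyset$, and replace $H$ by $H'$ for as long as $S$ is not easy. By item 2, $W(S,H)$ stays positive.

Call a step a *merge* if $|H_A|=2$, and *light* otherwise. In a merge, $c\le1$. In a light step, $A$ fails to be easy only because of its weight, so $c<\theta$.

A merge decreases $|H|$ by one, and a light step increases it by at most one. So if $J$ of the first $t$ steps are light, then $t\le2J$. Let $c_1,\dots,c_t$ be the numbers given by these steps and let $H$ be the current cut. Item 2 gives
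$$p\;\le\;s^{2J}\,c_1\cdots c_t\,W(S,H)\;\le\;(s^2\theta)^J\;=\;s^{-2kJ}.\tag{2}$$
Hence $s^{2J}\le p^{-1/k}$. In particular, the process stops.

By item 3 and induction, $\prod_{B\in H}V(B)\ge c_1\cdots c_t$ after every step. At the end $S$ is easy and $H_S=H$. Applying (1) and then (2), we obtain
$$V(S)\;\ge\;c_1\cdots c_t\,W(S,H)\;\ge\;p\,s^{-2J}\;\ge\;p^{1+1/k}.$$
□

*Proof of the lemma.* Let $\tau$ be a partial parse counted in $W(S,H)$. For any node $C$ of $\tau$, the holes in the subtree rooted at $C$ are exactly those of $H_C$. Indeed, these holes have their scopes inside $sc(C)$, while the others have non-empty scopes disjoint from $sc(C)$.

The root of $\tau$ is not easy, and its holes are easy. So $\tau$ has an expanded node that is not easy and all of whose children, if any, are easy. Choose such a node, and let $r(\tau)$ be the rule used there.

There are $s$ rules. Hence there is a rule $r=A\to(u;B_1,\dots,B_j)$ such that the trees with $r(\tau)=r$ have total weight at least $W(S,H)/s$. Looking at any one of these trees, we see that $H'$ is a cut and that $H_A$ is the disjoint union of the sets $H_{B_i}$. Each $B_i$ is easy, so $|H_A|\le2$.

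Let $w$ be the weight of $r$, and put
$$c=w\prod_iW(B_i,H_{B_i}).$$
This is the total weight of some of the partial parses counted in $W(A,H_A)$, which proves item 1.

A tree with $r(\tau)=r$ is determined by its subtrees at the $B_i$ and by the part that remains when $A$ is made a hole. The former are counted in $W(B_i,H_{B_i})$ and the latter in $W(S,H')$. Therefore $W(S,H)/s\le c\,W(S,H')$, which is item 2.

Finally, $r$ is a rule of $\mathcal F_k$, so $V(A)\ge w\prod_iV(B_i)$. Applying (1) to each $B_i$ gives item 3. □

The cuts used in this proof depend on $x$, but $\mathcal F_k$ does not. An algorithm therefore has no need to find them.

## 4 Approximating the consensus string

### 4.1 Forests and grammars

**Theorem 2.** *Algorithm 1 solves ACS for probabilistic forests in time $|\mathcal F|^{O(k)}$.*

```
Data: a probabilistic forest F with s rules, an integer k
Result: a string of probability at least p_opt^(1+1/k)
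1  θ = s^(-2k-2);  F_k = F;
2  foreach node A do
3      foreach u such that I(A;u) ≥ θ do
4          add A → (u) to F_k, with weight I(A;u);
5      foreach node B ≠ A and u such that I(A,B;u) ≥ θ do
6          add A → (u;B) to F_k, with weight I(A,B;u);
7  τ = a parse of S of maximum weight in F_k;
8  return the string spelled by τ
```
Algorithm 1: Viterbi decoding with shortcuts. The values $I$ are computed in $\mathcal F$.

**Analysis:** Let $x$ be the string returned and $x^\star$ a consensus string.

- **Fact 1.** Lines 2–6 make at most $s^2$ calls to the search of Property 2, each taking time $|\mathcal F|^{O(k)}$.
- **Fact 2.** Line 7 is one bottom-up Viterbi pass over at most $s+s^{2k+4}$ rules. A parse has at most $s$ nodes, so its weight has polynomially many bits.
- **Fact 3.** By Theorem 1,
$$Pr_{\mathcal F}(x)\ge Vit_{\mathcal F_k}(x)\ge Vit_{\mathcal F_k}(x^\star)\ge p_{\text{opt}}^{1+1/k}.$$

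These facts prove the theorem. If $p_{\text{opt}}\ge\theta$, then $S\to(x^\star)$ is itself a shortcut and the answer is exact.

Theorem 1 holds for all strings at once. So a second score, such as an $n$-gram language model or a regular constraint, can be included after the shortcuts have been built.

**Corollary 1.** *Let $G$ be a* PCFG *and $N$ a length bound. Let $L$ be a deterministic weighted automaton with weights in $[0,1]$, which gives the string $y$ the weight $L(y)$. In time $(|G|N)^{O(k)}|L|^{O(1)}$ one can find $x\in\Sigma^{\le N}$ such that*
$$Pr_G(x)L(x)\ge\Big(\max_{|y|\le N}Pr_G(y)L(y)\Big)^{1+1/k}.$$
*In particular, with $L\equiv1$, this solves ACS restricted to $\Sigma^{\le N}$.*

*Proof.* We may assume that $Z=Pr_G(\Sigma^{\le N})$ is positive. Build the normalised forest $\mathcal F$ of Section 2.2, and then $\mathcal F_k$.

Scopes are intervals, so the shortcuts have the form $A\to u$ or $A\to uBv$. After the padding letter is erased, $\mathcal F_k$ is an acyclic weighted context-free grammar. The Viterbi algorithm on its usual intersection with $L$ finds a string $x$ maximising $Vit_{\mathcal F_k}(x)L(x)$. For every $y\in\Sigma^{\le N}$,
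$$Pr_G(x)L(x)\;\ge\; Z\,Vit_{\mathcal F_k}(y)L(y)\;\ge\; Z^{-1/k}Pr_G(y)^{1+1/k}L(y).$$
The result follows because $Z\le1$ and $L(y)\le1$. □

When the expected lengths are moderate, a suitable bound $N$ can be computed from them.

**Corollary 2.** *Let $G$ be a* PCFG *in which every nonterminal terminates with probability 1 and generates a string of expected length at most $\Lambda$, a given integer. Then ACS, over all of $\Sigma^\star$, can be solved in time $(|G|\Lambda)^{O(k)}$.*

*Proof.* By Markov's inequality $Pr_G(\Sigma^{\le2\Lambda})\ge\frac12$, so $p_{\text{opt}}\ge\frac12(|\Sigma|+1)^{-2\Lambda}$.

Let $d_A\le2\Lambda$ be the expected number of rules in a derivation from $A$. It satisfies $d_A=1+\sum_{A\to BC}w(d_B+d_C)$, where $w$ denotes the weight of the rule. Put $\eta=1/(4\Lambda^2)$ and $y_A=1+\eta d_A\le 2$. Since $\eta^2d_Bd_C\le\eta$,
$$\sum_{A\to BC}w\,y_By_C+\sum_{A\to a}w\,(1+\eta)\;\le\;1+\eta(d_A-1)+\eta\;=\;y_A.$$
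Induction on the height of derivations gives $\sum_xPr_G(x)(1+\eta)^{|x|}\le 2$.

A consensus string $x^\star$ therefore satisfies $(1+\eta)^{|x^\star|}\le4(|\Sigma|+1)^{2\Lambda}$. Corollary 1 applies with $N=O(\Lambda^3\log(|\Sigma|+1))$. □

### 4.2 Automata, with no bound on the length

The consensus string of a PFA may be exponentially long [de la Higuera and Oncina, 2013b], so we cannot unfold the automaton into a forest. Instead, we allow shortcuts labelled by large powers of short strings.

**Theorem 3.** *For every* PFA *$\mathcal A$, ACS can be solved in time $|\mathcal A|^{O(k)}$. The string is returned in the form $v_1^{e_1}\cdots v_j^{e_j}$, with the exponents in binary.*

By adding a state, we may assume that there is a single initial state $q_0$. Let $n$ be the resulting number of states. We use Proposition 1 of de la Higuera and Oncina [2013a], by which every string $x$ of positive probability satisfies
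$$|x|\le (n+1)^2/Pr_{\mathcal A}(x).\tag{3}$$

Put
$$C=8n^4,\qquad\theta=C^{-2k-1},\qquad M=n/\theta.$$
Let $P_q(u)=\sum_{q'}T_u(q,q')$ be the probability that the output from $q$ begins with $u$. Call $u$ *heavy* if $P_q(u)\ge\theta$ for some state $q$.

Factors of heavy strings are heavy, because $P_q(uv)\le P_q(u)$ and $P_q(uv)\le\max_rP_r(v)$. Let $\mathcal U$ be the set of heavy strings of length at most $M$. It has at most $n/\theta$ strings of each length, and can be listed letter by letter.

The proof uses two lemmas, which are proved after it.

**Lemma 2.** *Every heavy string can be written $zy^m$ with $z,y\in\mathcal U$ and $m$ at most its length.*

**Lemma 3.** *Let $T$ be a rational substochastic $n\times n$ matrix, $D\ge1$ an integer in unary, and $\eta\in(0,1]$ a rational in binary. In polynomial time one can compute a set $E(T)$ of non-negative integers below $2^{D+1}$ with the following property. If $m<2^D$ and $T^m(q,q')\ge\eta$, then some $e\in E(T)$ satisfies*
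$$T^e(q,q')\ge T^m(q,q')/(4n).$$

We also need a numerical remark. When substochastic matrices are multiplied, their errors in the maximum row sum norm add, and rounding down keeps them substochastic. So a computation made of polynomially many products and averages can be approximated from below, within $2^{-b}$, using $b$ plus polynomially many bits. This covers powers with exponents in binary.

*Proof of the theorem.* Put $p=p_{\text{opt}}$ and let $x^\star$ be a consensus string. First list the heavy strings of length at most $(n+1)^2/\theta$. By (3), they include every string of probability at least $\theta$. If there is such a string, return the best one. From now on, $p<\theta$.

Let $p_0$ be the probability of a shortest accepting path of positive probability. It has polynomially many bits, and $p_0\le p$. Put $\eta=p_0^2/n^2$, and take the least $D$ such that $2^D>(n+1)^2/p_0$. By (3), $|x^\star|<2^D$.

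Add an end letter $\#$ and a sink $f$, with $T_\#(q,f)=F(q)$. We build a graph on the states and $f$, with two kinds of edges from $q$ to $q'$:

- for each $v\in\mathcal U\cup\Sigma\cup\{\#\}$, an edge labelled $v$, of weight $T_v(q,q')$;
- for each $y\in\mathcal U$ and $e\in E(T_y)$, an edge labelled $y^e$, whose weight approximates $T_y^e(q,q')$ from below within $\eta/(8n)$.

All weights are at most 1. So a simple path from $q_0$ to $f$ with the largest product of weights can be found in time $|\mathcal A|^{O(k)}$. We return its label, without the final $\#$. The probability of this string is at least the weight of the path. It remains to exhibit a path of weight at least $p^{1+1/k}$.

We cut $x^\star\#$ into segments, from left to right. Suppose that we are in state $q$ and that the suffix $v$ remains. Write $v=uav'$, where $u$ is the longest proper prefix of $v$ with $P_q(u)\ge\theta$, and $a$ is a letter.

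If $v'=\lambda$, then $ua$ is the last segment and we put $q'=f$. Otherwise we choose the next state $q'$ so that
$$T_{ua}(q,q')\,T_{v'}(q',f)\ge T_v(q,f)/n.$$
In both cases we call $T_{ua}(q,q')$ the *value* of the segment. Every segment but the last has value at most $P_q(ua)<\theta$.

Let there be $J+1$ segments, and let $\Pi$ be the product of their values. Then
$$p\le n^J\,\Pi\le(n\theta)^J\le C^{-2kJ}.$$
Thus $C^J\le p^{-1/(2k)}$. Since $p<\theta$, we also have $C\le p^{-1/(2k)}$. Moreover, each value is at least $\Pi\ge p/n^J\ge p^2$.

Consider one segment, and write $u=zy^m$ by Lemma 2. There are states $r,r'$ such that
$$T_z(q,r)\,T_y^m(r,r')\,T_a(r',q')\ge T_{ua}(q,q')/n^2\ge\eta.$$
By Lemma 3, and allowing for the rounding, some edge from $r$ to $r'$ has weight at least $T_y^m(r,r')/(8n)$. So three edges lead from $q$ to $q'$, with product at least $T_{ua}(q,q')/(8n^3)$.

Joining these edges over all segments gives a path of weight at least
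$$\Pi/(8n^3)^{J+1}\ge p/C^{J+1}\ge p^{1+1/k}.$$
Removing its cycles cannot decrease the weight. □

*Proof of Lemma 2.* Let $u$ be heavy. If $|u|\le M$, take $z=u$ and $m=0$.

Otherwise, for $0\le i\le M$, let $u_i$ be $u$ without its first $i$ letters. Each $u_i$ is heavy. As $M+1>n/\theta$, one state $q$ has $P_q(u_i)\ge\theta$ for more than $1/\theta$ indices $i$. The corresponding events cannot be disjoint. So $u_j$ is a prefix of $u_i$ for some $i<j\le M$, which means that $u_i$ has period $\ell=j-i$.

Let $z$ be the prefix of $u$ whose length lies in $[i,j)$ and is congruent to $|u|$ modulo $\ell$. Let $y$ be the suffix of $u$ of length $\ell$. Then $u=zy^m$ for some $m$, and $z,y\in\mathcal U$. □

*Proof of Lemma 3.* For $0\le j\le D$ put
$$\mu_j(q,r)=2^{-j}\sum_{0\le t<2^j}T^t(q,r)^2,\qquad\gamma=\big(\eta/(2n)\big)^2.$$
The number $T^t(q,r)^2$ is an entry of $U^t$, where $U=T\otimes T$. The average of $U^t$ over the interval $[h,h+2^i)$ is $U^h\prod_{l<i}\frac12(\mathrm{Id}+U^{2^l})$. By the numerical remark, such averages can be computed within $\gamma/(4D)$.

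Start from $[0,2^j)$ and repeatedly keep the half with the larger computed average. Each step lowers the true average by at most $\gamma/(2D)$. We end with an integer $t=t_j(q,r)$ such that $T^t(q,r)^2\ge\mu_j(q,r)-\gamma/2$. Let $E(T)$ consist of all the sums $t_j(q,r)+t_j(r,q')$.

Given $m$, $q$ and $q'$, take the least $j$ with $2^j\ge m+1$. By the Cauchy–Schwarz inequality,
$$(m+1)\,T^m(q,q')=\sum_r\sum_{t=0}^mT^t(q,r)\,T^{m-t}(r,q')\le2^j\sum_r\sqrt{\mu_j(q,r)\mu_j(r,q')}.$$
So for some $r$ the square root is at least $T^m(q,q')/(2n)$. Both of its factors are at most 1, hence both are at least $\gamma$. For $e=t_j(q,r)+t_j(r,q')$ we obtain
$$T^e(q,q')\ge\tfrac12\sqrt{\mu_j(q,r)\mu_j(r,q')}\ge T^m(q,q')/(4n).$$
□

## 5 The limits of approximation

### 5.1 Can the exponent be lowered?

We use the Exponential Time Hypothesis (ETH) in the following form [Impagliazzo et al., 2001]. There is a constant $c>0$ such that the satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{cm})$.

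The next theorem shows that the order $k$ of the exponent is necessary. Part (a) concerns running time. Part (b) needs no hypothesis, and concerns the size of any grammar with the property of Theorem 1.

**Theorem 4.**

*(a) Under ETH, ACS cannot be solved in time $g(k)|\mathcal A|^{o(k)}$ for any function $g$, even for acyclic* PFA *over two letters.*

*(b) For every $k$ there are acyclic* PFA *$\mathcal A$ over two letters, with an arbitrarily large number $n$ of states, and lengths $N\le k\log_2n$, with the following property. Every weighted grammar $G'$ in Chomsky normal form such that*
$$Pr_{\mathcal A}(x)^{1+1/k}\le Vit_{G'}(x)\le Pr_{\mathcal A}(x)\quad\text{for all }x\in\Sigma^N$$
*has at least $n^{k/7}$ nonterminals.*

The automata constructed below convert in polynomial time into forests and into length-bounded grammars. So (a) applies to these models as well.

*Proof.* Both parts use a fingerprinting automaton in the manner of Freivalds [1979]. Let $\pi$ be a permutation of $[N]$. Call $x\in\{0,1\}^N$ *invariant* if $x_i=x_{\pi(i)}$ for all $i$.

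Put $b=\lfloor N/k\rfloor+1$ and choose a prime $P$ between $N2^b$ and $N2^{b+1}$. Modulo $P$, consider the polynomial
$$D_x(t)=\sum_{i=1}^N(x_i-x_{\pi(i)})\,t^i=\sum_{i=1}^Nx_i\big(t^i-t^{\pi^{-1}(i)}\big).$$
It is zero if $x$ is invariant. Otherwise it has at most $N$ roots.

The automaton chooses $t$ uniformly and emits $N$ fair bits. Its state records $t$, the position and the current partial sum. If $D_x(t)=0$, it stops. Otherwise it *rejects*, which means that it emits $b$ further fair bits and then stops.

The automaton has $n=O(NP^2)$ states, with $n\ge P\ge2^{N/k}$. Its size and construction time are $2^{O(N/k)}N^{O(1)}$. Each invariant string has probability $2^{-N}$. Every other string has probability at most
$$2^{-N-b}<(2^{-N})^{1+1/k}.\tag{4}$$

(a) Take a formula with $m$ clauses of three literals each, and put $N=3m$. Bit $i$ gives the value of the variable in the $i$th literal. Let $\pi$ cycle through the occurrences of each variable, so that invariant strings correspond to truth assignments. With two more bits of state, the automaton also rejects when some clause is false.

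Satisfying assignments now have probability $2^{-N}$, and all other strings obey (4). So if the formula is satisfiable, any solution of ACS is a satisfying assignment. For each $c>0$ we can fix $k$ so large that an algorithm with exponent $o(k)$ finds it in time $O(2^{cm})$. This contradicts ETH.

(b) Let $N=2m$, and let $\pi$ exchange $i$ and $i+m$. The invariant strings are then the $2^m$ squares $yy$. Fix a best parse in $G'$ for each square. Descending always into the child with the longer yield, we find a node whose span $X$ has length between $N/3$ and $2N/3$. Classify the squares by this span and by the nonterminal at that node.

At least $N/3$ indices $i\le m$ are such that exactly one of $i$ and $i+m$ lies in $X$. Suppose that two squares of one class differ at such an index. Exchanging their subtrees gives parses of two strings, neither of which is a square.

The exchange preserves the product of the two weights. So one of the new parses has weight at least $(2^{-N})^{1+1/k}$. This contradicts (4) together with $Vit_{G'}\le Pr_{\mathcal A}$.

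Each class therefore contains at most $2^{m-N/3}$ squares, and $G'$ has at least $2^{N/3}/N^2$ nonterminals. Since $n\le2^{2N/k}N^{O(1)}$, this exceeds $n^{k/7}$ for large $N$. □

### 5.2 Can grammars do without a length bound?

Theorem 3 has no counterpart for grammars. We reduce from the following problem: given a monotone Boolean formula with $m$ leaves, find a satisfying assignment with as few true variables as possible. For every $\delta\in(0,1)$, this problem is $\mathcal{NP}$-hard to approximate within $2^{\log^{1-\delta}m}$ [Dinur and Safra, 2004].

**Theorem 5.** *Let $0<\delta<1$, and put $c=2^{\log^{1-\delta}|G|}$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm, given a non-recursive* PCFG *$G$ over the alphabet $\{a\}$, always returns an integer $\ell$ in binary such that $Pr_G(a^\ell)\ge p_{\text{opt}}^{\,c}$.*

*Proof.* Take a monotone formula with binary gates and $m$ leaves, whose variables are numbered within $[m]$. Let $h^\star\ge1$ be its optimum. Put $R=4^m$ and $K=8^m$, so that $K>mR$.

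The grammar follows the formula:

- an AND gate concatenates the outputs of its two children;
- an OR gate chooses one of its two children uniformly;
- a leaf carrying variable $j$ generates $UK^{j-1}$ letters, where $U$ is uniform in $[R]$.

To implement a leaf, write $U=1+\sum_{i<2m}\xi_i2^i$ with fair bits $\xi_i$, and generate the required powers of two by doubling rules. Each bit either appends its block or uses a unit rule. The unit rules are acyclic and can be eliminated in polynomial time. Hence $|G|=m^{O(1)}$.

Write the length $\ell$ of the output in base $K$. No carries occur, so digit $j$ is the sum of the numbers $U$ drawn at the visited leaves of variable $j$. The variables with a non-zero digit therefore form a satisfying assignment. Let $h(\ell)$ be their number.

Given the choices at the OR gates, the digits are independent. A digit that is a non-empty sum takes any fixed value with probability at most $1/R$. Hence
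$$Pr_G(a^\ell)\le R^{-h(\ell)}.$$

Conversely, some set of choices at the OR gates, of probability at least $2^{-m}$, visits only the variables of an optimal assignment. Under these choices at most $(mR)^{h^\star}$ lengths are possible. Since $m2^m\le R$,
$$p_{\text{opt}}\ge2^{-m}(mR)^{-h^\star}\ge R^{-2h^\star}.$$

So $Pr_G(a^\ell)\ge p_{\text{opt}}^{\,c}$ implies $h(\ell)\le2c\,h^\star$. For large $m$ we have $2c\le2^{\log^{1-\delta/2}m}$, and the cited hardness result applies. □

## 6 Conclusion

A tiny optimal probability does not prevent decoding with a guarantee. For forests, for grammars of polynomially bounded length or expected length, and for all $\lambda$-free PFA, the cost of the consensus string can be approached within any fixed factor $1+\varepsilon$ in polynomial time. The method sums exactly over the probable fragments and lets the Viterbi algorithm assemble them. Under ETH the exponent has the best possible order. Unless $\mathcal P=\mathcal{NP}$, unrestricted grammars admit no constant factor.

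These results are theoretical, and no experiments were run. The threshold $s^{-2k-2}$ is designed for the worst case and is too small to use directly on large models. With a larger threshold, the score found by Algorithm 1 is still a lower bound on the probability of its output, and is still at least the ordinary Viterbi score. It would be useful to measure which thresholds suffice on translation forests. The best constant in the exponent also remains to be determined.
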